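# Optimal Algorithms for Max-Min Fair Bandits under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a max-min fair bandit, the learner repeatedly assigns arms to players and is judged by the smallest mean reward in the assignment. Wang, Zhang and Li (2025) proved that the optimal regret has order $(N^2+K)\log T/\Delta$ when every matching of $N$ players to $K$ arms is allowed. We determine the optimal logarithmic regret for every family of feasible assignments. Up to universal constants it is $\kappa\log T/\Delta$, where $\kappa$ is the largest fractional covering number of a minimal blocker in a restriction of the family. For matchings in an arbitrary bipartite network, we further prove that the minimax regret is $\widetilde\Theta(\sqrt{\kappa T})$ for $T\ge\kappa^3$. A polynomial-time algorithm attains this rate without knowing $\kappa$. Exploring every surviving pair can lose a factor of order $N$ in the logarithmic regret, even on a tree. Finally, we show that the minimax formula cannot extend to all families.

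## 1. Introduction

Multi-player multi-armed bandits model users who share resources of unknown quality, such as wireless channels. Rewards depend on both the player and the arm, and players who choose the same arm collide. Maximizing the total reward may leave one player with very little, so Bistritz et al. (2020) and Leshem (2025) maximize the smallest mean reward instead.

Wang, Zhang and Li (2025) found the optimal logarithmic regret for this objective. They observed that all player-arm pairs surviving elimination can be explored with $N^2+K$ matchings made of surviving pairs. Their work leaves three questions.

1. Players may have access to only some arms, or face interference, routing and capacity constraints. What replaces $N^2+K$?
2. Is covering all surviving pairs the right way to explore?
3. Does the same quantity govern the gap-free regret?

Our answers use blockers. A blocker is a minimal set of pairs that meets every feasible assignment. To confirm that no assignment is much better than the current one, it suffices to examine a suitable blocker. We write $\kappa$ for the worst-case cost of covering a blocker and $\tau$ for that of covering all surviving pairs. The difficulty is that the right blocker depends on the unknown means.

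**Our Contribution.** Let $n$ be the number of player-arm pairs.

1. In Section 3, we give an algorithm with regret $O((\kappa\log T+\tau\log n)/\Delta)$ for every feasible family and every horizon.
2. In Section 4, we remove $\tau$ for matchings in every bipartite network, obtaining regret $\widetilde O(\sqrt{\kappa T})$. We also show that $\kappa\asymp d+\sigma$. Here $d$ is the largest number of arms available to a player, and $\sigma$ is a covering number for perfect matchings. On the complete network these terms are $K$ and $\Theta(N^2)$.
3. In Section 5, we prove lower bounds $\Omega(\kappa\log T/\Delta)$ and $\Omega(\sqrt{\kappa T})$ for every family. We also construct a family with $\kappa=1$ and minimax regret $\Omega(n^{1/4}\sqrt T)$.

**Related Work.** General semi-bandit bounds for nonlinear rewards scale with the number of base arms (Chen et al., 2013; Shi et al., 2021; Zhuo and Nagarajan, 2026). Lower bounds in that literature use specially chosen action sets (Merlis and Mannor, 2020). Graves and Lai (1997) and Combes et al. (2017) express the asymptotic regret of a fixed instance through an optimization problem. That theory gives neither a combinatorial description nor a minimax rate.

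For bottleneck rewards, Du et al. (2021) study pure exploration with individual base-arm samples, and Åkerblom et al. (2023) study Bayesian regret for paths.

We use several existing ideas. The duality between bottleneck problems and blockers is due to Edmonds and Fulkerson (1970), and Park and Lee (2026) apply it to Bayesian decision problems. Exploration by fractional covers appears in Buccapatnam et al. (2014). Karnin (2016) separates cheap search from careful verification. Covering a graph by perfect matchings is studied by Bonisoli and Cariolaro (2007). Our first lower bound extends the construction of Wang, Zhang and Li.

## 2. Preliminaries

Let $E$ be a set of $n$ pairs and $\mathcal F$ a known family of nonempty subsets of $E$, called feasible assignments. Every pair belongs to some assignment. We assume that the intersection of all assignments is not itself feasible, since otherwise it is always optimal.

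In each of $T\ge2$ rounds, the learner chooses $A_t\in\mathcal F$ and observes the reward of every $e\in A_t$. Reward vectors are i.i.d. across rounds. Coordinate $e$ is 1-sub-Gaussian with mean $\mu_e\in[0,1]$, and coordinates may be dependent. Define
$$\gamma(A)=\min_{e\in A}\mu_e,\qquad \gamma^*=\max_{A\in\mathcal F}\gamma(A),\qquad R(T)=\mathbb E\sum_{t=1}^T\big(\gamma^*-\gamma(A_t)\big).$$
The *gap* of $A$ is $\gamma^*-\gamma(A)$, and $\Delta$ is the smallest positive gap. In a *network*, $E$ is the edge set of a bipartite graph between $N$ players and the arms, and $\mathcal F$ consists of the matchings that serve all players.

Our upper bounds assume that observations are pooled, and we do not charge for communication. Our lower bounds also apply to decentralized policies.

For $P\subseteq E$, let $\mathcal F_P=\{A\in\mathcal F:A\subseteq P\}$, and let $U(P)$ be the union of its members. We only consider $P$ with $\mathcal F_P\neq\emptyset$. For $B\subseteq U(P)$, put
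$$\rho_P(B)=\min\Big\{\sum_{A\in\mathcal F_P}z_A:\ z\ge0,\ \sum_{A\ni e}z_A\ge1\text{ for all }e\in B\Big\}.$$
A *blocker of $P$* is an inclusion-minimal set that meets every member of $\mathcal F_P$. Define
$$\kappa=\max_P\ \max_{B\text{ blocker of }P}\rho_P(B),\qquad \tau=\max_P\rho_P(U(P)).$$
Then $1\le\kappa\le\tau\le n$.

Call $B\subseteq U(P)$ an *exact blocker* if every member of $\mathcal F_P$ contains exactly one pair of $B$. Such a set is a blocker with $\rho_P(B)=|B|$. Hence
$$\text{every exact blocker has at most }\kappa\text{ pairs.}\tag{1}$$

## 3. Audited Fair Elimination Algorithm

Algorithm 1 eliminates pairs at a low confidence level. It periodically audits its decisions by resampling one blocker. Set $L=\lceil\log_2T\rceil$, $h=\lceil\ln(2nL)\rceil$, $\ell=12h$ and $\epsilon_j=2^{-j}$.

**Algorithm 1: Audited Fair Elimination.** Start with $P_1=E$. For phase $s=1,2,\dots$:

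1. Set $\hat\mu^s=\mathrm{Estimate}(P_s,U(P_s),\epsilon_s,\ell)$ and $\hat\gamma_s=\max_{A\in\mathcal F_{P_s}}\min_{e\in A}\hat\mu^s_e$.
2. Raise an alarm if $|\hat\gamma_s-\hat\gamma_j|>2\epsilon_j$ for some $j<s$.
3. Set $P_{s+1}=P_s\setminus\{e\in U(P_s):\hat\mu^s_e<\hat\gamma_s-5\epsilon_s\}$.
4. If $h$ divides $s$, perform the audit of Section 3.2.

After an alarm, restart with $\ell=2\ln(2nT)$ and omit Steps 2 and 4.

### 3.1. Exploration Phase

The procedure $\mathrm{Estimate}(P,B,\epsilon,\ell)$ does nothing if $B$ is empty. Otherwise it sets $m=\lceil2\ell/\epsilon^2\rceil$ and draws $\lceil2m\rho_P(B)\rceil$ assignments independently from a normalized optimal fractional cover of $B$. It redraws the list until every pair of $B$ occurs at least $m$ times. It then plays the list and averages the first $m$ rewards of each pair.

**Lemma 3.1.** *Let $\epsilon\le1$, $\ell\ge2\ln(2n)$ and $B\ne\emptyset$. The procedure plays only members of $\mathcal F_P$, for between $1/\epsilon^2$ and $9\rho_P(B)\ell/\epsilon^2$ rounds. Given the past, each estimate errs by more than $z\epsilon$ with probability at most $2e^{-z^2\ell}$.*

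We call an estimate *accurate* if its error is at most $\epsilon$.

### 3.2. Audit Phase

The set $G=P_s\setminus\{e\in U(P_s):\hat\mu_e^s\le\hat\gamma_s\}$ contains no assignment. Scan the remaining pairs, first those in $P_s$, then those in $P_{s-1}$, and so on. Add each pair to $G$ unless this would create an assignment in $G$. Let $B$ be the set of rejected pairs.

**Lemma 3.2.** *For every $j\le s$, the set $B\cap P_j$ is a blocker of $P_j$.*

Put $B_s=B\cap P_s$ and $B_j=B\cap(P_j\setminus P_{j+1})$ for $j<s$. For each $j\le s$, the audit computes fresh estimates $\check\mu=\mathrm{Estimate}(P_j,B_j,\epsilon_j,\ell)$. It raises an alarm if $\check\mu_e>\hat\mu^j_e+2\epsilon_j$ for some $e\in B_j$.

### 3.3. Analysis and Discussion

The following theorem is proved in Appendix B.

**Theorem 3.3.** *Let $V=\kappa\log T+\tau\log n$. For every family and every instance, Algorithm 1 satisfies*
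$$R(T)\le C\min\{V/\Delta,\ \sqrt{VT}\},$$
*where $C$ is a universal constant.*

*Remark 1.* The blocker may change from one audit to the next. The proof does not require it to stabilize, because every blocker of $E$ meets an optimal assignment.

*Remark 2.* The algorithm needs neither $\kappa$ nor $\tau$. Given linear optimization over $\mathcal F$, its covering programs can be solved in polynomial time by the ellipsoid method.

## 4. Fair Repair Algorithm

We now consider networks. Algorithm 2 maintains a nearly optimal matching and explores only enough to replace its weak edges. Set $\Lambda=\lceil\log_2(2nT)\rceil$ and $\eta=1/(12\Lambda^2)$.

### 4.1. Pruning Phase

Fix $b\in\mathcal F_P$, and write $b(i)$ for the arm of player $i$. An arm unused by $b$ is *free*. The *exchange digraph* has the arms as vertices. Each edge $(i,a)\in P\setminus b$ is identified with an arc $b(i)\to a$.

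Switching a directed path or cycle moves its players along their arcs. The members of $\mathcal F_P$ are exactly the results of switching vertex-disjoint cycles and paths, where every path ends at a free arm.

**Lemma 4.1 (pruning).** *Given a set $S$ of occupied arms, one can compute in polynomial time a set $R=\mathrm{Prune}(P,b,S)$ of arcs and a set $Y$ of arms such that:*

1. *$\rho_P(R)\le10\kappa\Lambda^2/\eta$ and $|Y|\le\eta|S|$;*
2. *every directed cycle lies in $R$;*
3. *every path from $S$ to a free arm lies in $R$ or meets $Y$.*

Thus the arcs that are too expensive to explore can spoil only a few disjoint repairs.

### 4.2. Repair Phase

One path may replace many weak edges at once. To avoid losing such paths, we sample their starting points at several rates.

**Algorithm 2: Fair Repair.** Start with any $b\in\mathcal F$, $\theta=0$ and $\epsilon=1/8$. In each stage:

1. Put $v=\theta+4\epsilon$. Run $\mathrm{Estimate}(b,b,\epsilon,2\Lambda)$. Mark exactly the edges of $b$ whose estimates are below $v-\epsilon$.
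2. Repeat the following *iteration* $24\Lambda$ times.
   - For $i=0,\dots,\Lambda-1$, perform one *pass*:
     - Put each arm of a marked edge into $S_i$ independently with probability $2^{-i}$. Set $P=E$.
     - For $\xi\in\{2^j\epsilon:j\ge0,\ 2^j\epsilon\le1\}$, in decreasing order, set
       $$R=\mathrm{Prune}(P,b,S_i),\quad \hat\mu=\mathrm{Estimate}(P,R,\xi,2\Lambda),\quad P\leftarrow b\cup\{e\in R:\hat\mu_e\ge v-\xi\}.$$
     - Let $Q_i$ be the final $P$.
   - Replace $b$ by a feasible matching in $\bigcup_iQ_i$ with the fewest marked edges. Erase the marks of edges that leave $b$.
3. If no mark remains, increase $\theta$ by $2\epsilon$. In either case, multiply $\epsilon$ by $3/4$.

### 4.3. Analysis and Discussion

**Theorem 4.2.** *For every network and every instance, Algorithm 2 runs in expected time polynomial in $n$ and $T$, and*
$$R(T)\le C\min\{\kappa\Lambda^8/\Delta,\ \Lambda^4\sqrt{\kappa T}\}.$$

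Let $d$ be the largest degree of a player. Let $\sigma$ be the maximum of $\rho_P(U(P))$ over sets $P$ that touch exactly $N$ arms.

**Proposition 4.3.** *For every network, $\frac13\max\{d,\sigma\}\le\kappa\le\max\{d,\sigma\}$.*

Appendix C proves the three results of this section.

## 5. Regret Lower Bound

Here rewards are independent Gaussians of variance one. A policy is *consistent* if its regret is $o(T^a)$ for every $a>0$ on every such instance.

**Theorem 5.1.** *For every family $\mathcal F$:*

1. *For each $0<\Delta\le1/(4\kappa)$, there is an instance with smallest positive gap $\Delta$ on which every consistent policy has $\liminf_{T}R(T)/\ln T\ge\kappa/(4\Delta)$.*
2. *For $T\ge\kappa^3$, every policy has $R(T)\ge\sqrt{\kappa T}/100$ on some instance.*

*Both claims remain true if the learner may also play actions of value zero, such as colliding profiles, that reveal arbitrary coordinates.*

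Theorems 3.3 and 5.1 determine the worst-case coefficient of $\log T/\Delta$ for every family, up to universal constants. Theorems 4.2 and 5.1 determine the minimax regret of every network for $T\ge\kappa^3$, up to logarithms.

In other families, finding a blocker can be much harder than checking one.

**Theorem 5.2.** *For every $m\ge16$, there is a family with $n=m^2$, $\kappa=1$ and $\tau\le m$ whose minimax regret is at least $\sqrt{mT}/30$ for all $T\ge m$.*

In particular, the term involving $\tau$ cannot be deleted from Theorem 3.3. Both theorems are proved in Appendix D.

## 6. Examples

**Complete networks.** Here $d=K$ and $\sigma\le N^2$. Put $k=\lfloor(N-1)/2\rfloor$. Restrict the exchange digraph to paths $y\to u_1\to\dots\to u_k$ and $w_k\to\dots\to w_1\to y$, together with all arcs $u_i\to w_j$. After deleting the edge of $b$ at $y$, these $k^2$ arcs form an exact blocker. Thus $\kappa=\Theta(N^2+K)$, in agreement with Wang, Zhang and Li.

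**Sparse networks.** Keeping only the cross arcs $u_i\to w_i$ gives a network with $d\le3$ and $\kappa=\Theta(N)$. Few choices per player therefore do not imply small regret.

**Forests.** A forest has at most one perfect matching, so $\sigma=1$ and $\kappa=d$. Suppose each player has a private arm and access to one shared arm. Then $\kappa=2$ but $\tau\ge N$. If all shared pairs have gap $\Delta$, eliminating them individually with confidence $1-1/T$ costs order $N\log T/\Delta$. Algorithm 2 has regret $\widetilde O(1/\Delta)$.

## 7. Conclusion

The covering number of a blocker determines logarithmic max-min regret under arbitrary constraints. On bipartite networks it also determines minimax regret.

For general families, we place the minimax regret between $\Omega(\sqrt{\kappa T})$ and $\widetilde O(\sqrt{\tau T})$. Both ends occur, and we do not characterize the intermediate cases. Reducing the logarithmic factors in Theorem 4.2 and accounting for communication also remain open.

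# Appendix

## A. Notation and Standard Tools

Let $H_r=\sum_{j=1}^r1/j$, and let $T_\delta$ count the rounds with gap greater than $\delta$. We have $R(T)=\int_0^1\mathbb ET_\delta\,d\delta$. Also $T_\delta\le T$, and $T_\delta$ is constant for $0<\delta<\Delta$. Hence
$$\mathbb ET_\delta\le V/\delta^2\text{ for all }\delta\in(0,1)\quad\Longrightarrow\quad R(T)\le2\min\{V/\Delta,\sqrt{VT}\}.\tag{2}$$

We use the following results from Schrijver (2003).

- **Matching polytope.** In a network, the convex hull of $\mathcal F_P$ consists of the nonnegative vectors on $P$ with total weight one at each player and at most one at each arm.
- **Vacancy matroid.** Suppose $k$ players can be matched into an arm set $W$. The subsets of $W$ that some such matching leaves unused form a matroid of rank $|W|-k$. It is the dual of a transversal matroid.
- **Rado's theorem.** Sets in a matroid have distinct, independent representatives if every $k$ of them have a union of rank at least $k$.
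- **Edmonds' theorem.** The intersection of two matroid independence polytopes is the convex hull of the common independent sets.
- **Mirsky's theorem.** A finite poset whose chains have at most $k$ elements is a union of $k$ antichains.

We also use three facts from Lattimore and Szepesvári (2020).

- For any event $\mathcal E$, $\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ (Bretagnolle–Huber).
- For any event $\mathcal E$, $|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb Q)/2}$ (Pinsker).
- If two Gaussian instances differ by $a$ in one mean, the divergence between their histories is $a^2/2$ times that coordinate's expected number of observations under the first instance. This also holds at bounded stopping times.

## B. Proof for Section 3

### B.1. Proof for Lemmas 3.1 and 3.2

In a random list, each pair of $B$ has a binomial count with mean at least $2m$. By Chernoff's bound, its count is below $m$ with probability at most $e^{-m/4}\le1/(2n)$. Each list is therefore accepted with probability at least $1/2$.

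The list has between $m$ and $3m\rho_P(B)$ entries, and $m\le3\ell/\epsilon^2$. It is fixed before the rewards are drawn, so the sub-Gaussian tail bound gives $2e^{-mz^2\epsilon^2/2}\le2e^{-z^2\ell}$. This proves Lemma 3.1.

For Lemma 3.2, the final $G=E\setminus B$ contains no assignment. Thus $B\cap P_j$ meets every member of $\mathcal F_{P_j}$. When $e\in B\cap P_j$ was scanned, the current $G$ lay in $P_j$, and $G\cup\{e\}$ contained an assignment. That assignment meets $B$ only in $e$, which proves minimality. ∎

### B.2. Proof for Theorem 3.3

**Accurate runs.** The empirically best assignment always survives, so $\mathcal F_{P_s}$ is never empty. If all estimates are accurate, induction gives the following:

- an optimal assignment survives every phase;
- $|\hat\gamma_s-\gamma^*|\le\epsilon_s$;
- every member of $\mathcal F_{P_{s+1}}$ has gap at most $7\epsilon_s$;
- no alarm occurs.

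Before a restart there are at most $L$ phases and $2L^2$ calls to Estimate. Thus some estimate is inaccurate with probability at most
$$4nL^2e^{-\ell}\le e^{-10h}.\tag{3}$$

**Audits detect a low value.** Suppose an audit starts with $\hat\gamma_s<\gamma^*-3\epsilon_s$. An optimal assignment meets $B$ in some $e\in B_j$, and $\mu_e\ge\gamma^*$. If $j=s$, then $\hat\mu_e^s\le\hat\gamma_s<\mu_e-3\epsilon_s$. If $j<s$, Steps 2 and 3 give
$$\hat\mu^j_e<\hat\gamma_j-5\epsilon_j\le\hat\gamma_s-3\epsilon_j<\mu_e-3\epsilon_j.$$
Passing therefore requires $\check\mu_e<\mu_e-\epsilon_j$. Given the past, this has probability at most $2e^{-\ell}\le e^{-6h}$.

**Counting rounds.** Say that a round before the restart has *level* $j$ if its call uses accuracy $\epsilon_j$. Such a round plays a member of $\mathcal F_{P_j}$. There are at most $L/h$ audits. By Lemmas 3.1 and 3.2, level $j$ has at most
$$9\ell(\tau+\kappa L/h)4^j=Q4^j$$
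rounds, where $Q=108(\tau h+\kappa L)$.

Fix $\delta\in(0,1)$, and let $j_0$ be the least index with $\epsilon_{j_0}\le\delta/20$. Then $4^{j_0}\le1600/\delta^2$. Let $j=j_0+i$ with $i\ge1$. Suppose phase $j$ starts and some member of $\mathcal F_{P_j}$ has gap greater than $\delta$. Its worst pair $e$ satisfies
$$\mu_e<\gamma^*-\delta,\qquad\hat\mu_e^{j-1}\ge\hat\gamma_{j-1}-\delta/4.$$

*Case 1: $\hat\gamma_{j-1}\ge\gamma^*-\delta/2$.* The estimate of $e$ then errs by more than $\delta/4\ge5\cdot2^{i-1}\epsilon_{j-1}$. This has probability at most $2n\exp(-25\cdot4^{i-1}\ell)\le e^{-3i}$.

*Case 2: $\hat\gamma_{j-1}<\gamma^*-\delta/2$.* Some estimate is then inaccurate, so (3) applies. Step 2 also gives $\hat\gamma_s<\gamma^*-3\epsilon_s$ for every $j_0\le s<j$. These phases contain at least $\lfloor i/h\rfloor$ audits, and all of them passed. This case therefore has probability at most
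$$\exp\big(-6h\max\{1,\lfloor i/h\rfloor\}\big)\le e^{-3i}.$$

The rounds before a restart thus contribute at most
$$Q4^{j_0}\Big(2+2\sum_{i\ge1}(4e^{-3})^i\Big)\le3Q4^{j_0}$$
to $\mathbb ET_\delta$.

After a restart, all estimates are accurate with probability at least $1-1/T$. In that case, gaps above $\delta$ occur only in phases $j\le j_0$. Conditional on a restart, its contribution is therefore $O(\tau\log(nT)4^{j_0})$. By (3), its unconditional contribution is $O(4^{j_0})$.

Finally, $\tau\ln L\le\tau\ln\tau+L$, so $Q=O(\kappa\log T+\tau\log n)$. Apply (2). ∎

## C. Proof for Section 4

Fix $P$ and $b\in\mathcal F_P$. The edges of $E$ at one player form an exact blocker, so $d\le\kappa$.

A *zone* is a pair $(J,Z)$ of a player set and an arm set such that all $P$-neighbours of $J$ lie in $Z$. An edge *enters* the zone if its arm is in $Z$ and its player is not in $J$. The *exits* are $Y=Z\setminus b(J)$, so $|Y|=|Z|-|J|$. We repeatedly use the following property.

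**(Z)** A walk from $Z$ to a free arm, or to the tail of an entering arc, meets $Y$.

Indeed, its last vertex is outside $b(J)$, and its first vertex outside $b(J)$ belongs to $Z$.

### C.1. Poorly Covered Edges Lie in a Dense Zone

Let $R_0\subseteq P$ and $t\ge d$. Choose $x$ in the convex hull of $\m F_P$ to maximize $\sum_{e\in R_0}\min\{x_e,1/t\}$. This is a linear program. Call $e$ *short* if $e\in R_0$ and $x_e<1/t$. Call it *spare* if $x_e>\mathbf 1\{e\in R_0\}/t$.

Given a set $F$ of short edges, generate a zone as follows. Begin with their arms. Repeatedly add any player having a spare edge to an included arm, together with all of that player's arms.

**Lemma C.1.** *At least $t|Y|$ edges of $R_0$ enter this zone. If $F=\{e\}$, then $e$ enters it.*

*Proof.* The player $i$ of a short edge $e=(i,a)$ has a spare edge, because its total weight is one and $t\ge d$.

Every $a'\in Z$ is reached from the arm of some such $e\in F$ by an alternating path whose arm-to-player steps are spare. Suppose $a'$ has weight below one. Shift a small amount along this path to unload $a$ and load $a'$. Then move the same amount from a spare edge of $i$ to $e$. The objective increases, a contradiction.

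Thus all arms in $Z$ have weight one, and the entering edges have total weight $|Z|-|J|$. None of them is spare, which proves the first claim.

If $F=\{e\}$ and $i\in J$, there is an alternating path from $a$ to $i$ ending in a spare edge. Closing it with $e$ gives an improving cycle. Hence $i\notin J$. ∎

### C.2. Arcs on Cycles

Let $R_{\rm cyc}$ be the set of arcs on directed cycles.

**Lemma C.2.** *At most $\kappa\max\{2|Y|-1,0\}$ arcs of $R_{\rm cyc}$ enter any zone. Consequently, $\rho_P(R_{\rm cyc})\le2\kappa$.*

*Proof.* It suffices to prove the first claim within each strongly connected induced subdigraph $Q$, with $|Y|$ replaced by $s=|Y\cap Q|$. We induct on $s$. If $s=0$, property (Z) excludes entering arcs.

Otherwise choose $y\in Y\cap Q$. We may assume $|Q|>1$. Split $y$ into $y^+$, which keeps its outgoing arcs, and $y^-$, which keeps its incoming arcs. In the resulting digraph $Q'$, every vertex is reachable from $y^+$ and reaches $y^-$.

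Let $c$ be the number of strongly connected components of $Q-y$ that meet $Y$. By induction, at most $\kappa(2(s-1)-c)$ entering arcs lie inside components.

Order the remaining entering arcs by putting $e<e'$ if the head of $e$ reaches the tail of $e'$ in $Q'$. By (Z), an exit lies between consecutive arcs of a chain. These exits belong to distinct components of $Q-y$. Hence chains have at most $c+1$ arcs.

Consider a nonempty antichain, and let $X$ be the set of vertices of $Q'$ that reach one of its tails. No arc goes from outside $X$ into $X$. Every arc of the antichain leaves $X$. Also $y^+\in X$ and $y^-\notin X$.

Restrict the network to $b$ and the arcs of $Q$, and delete the edge of $b$ at $y$. A feasible matching now switches disjoint cycles, exactly one of which passes through $y$. That cycle leaves $X$ exactly once, and the others never do. Conversely, each arc leaving $X$ lies on a simple path from $y^+$ to $y^-$.

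The arcs leaving $X$ therefore form an exact blocker. By (1), the antichain has at most $\kappa$ arcs. Mirsky's theorem bounds the total by
$$\kappa(2(s-1)-c)+\kappa(c+1)=\kappa(2s-1).$$

For the second claim, apply Lemma C.1 with $R_0=R_{\rm cyc}$ and $t=2\kappa$. A short edge would generate a zone entered by at least $\max\{1,2\kappa|Y|\}$ arcs of $R_{\rm cyc}$. This is impossible, so $x_e\ge1/(2\kappa)$ on $R_{\rm cyc}$. ∎

### C.3. Arcs from Trees into a Closed Set

**Lemma C.3.** *Let $W$ be a set of arms that no arc leaves, containing $r$ free arms. Take $m$ vertex-disjoint out-trees on occupied arms outside $W$. Let $F$ be a set of arcs from these trees to arms of $W$ that can reach a free arm. Then $|F|\le\kappa(m+rH_r)$.*

*Proof.* Let $M$ be the vacancy matroid of the players occupying $W$. It has rank $r$, and the heads of $F$ are nonloops. Contracting an independent set of $M$ amounts to deleting those arms from the network.

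We prove the bound for every such contraction, with $r$ its rank and all heads nonloops. We induct on $m+r$. Discard trees with no arc of $F$, and assume $F\ne\emptyset$.

*Case 1: $m\ge r$.* Choose a minimal nonempty family $\mathcal I$ of trees whose heads have rank at most $|\mathcal I|$. Restrict the network as follows.

- Players originally occupying $W$ keep their edges to undeleted arms of $W$.
- Players in trees of $\mathcal I$ keep their tree arcs, their arcs in $F$ and their edges in $b$, except that the edges of $b$ at the roots are deleted.
- All other players keep only their edges in $b$.

Each selected tree has one more player than it has available arms of its own. A feasible matching must therefore use an arc of $F$ from every selected tree. The heads used are independent, so it uses exactly one from each.

Conversely, fix an arc of $F$ from a selected tree. By minimality, every nonempty family of $k$ other selected trees has heads of rank at least $k+1$. Contract the fixed head and apply Rado's theorem. This chooses one arc from each other selected tree, with all chosen heads independent. Switching the path from each root to its chosen tail, and rematching the players of $W$, completes a feasible matching.

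Thus the arcs of $F$ from one selected tree form an exact blocker. Remove these at most $\kappa$ arcs and apply induction.

*Case 2: $m<r$.* The matroid has at least $r$ parallel classes. One of them receives at most $|F|/r$ arcs. Contract an arm in that class and discard those arcs. Induction gives
$$(1-1/r)|F|\le\kappa\big(m+(r-1)H_{r-1}\big).$$
Since $m\le r-1$, it follows that $|F|\le\kappa(m+1+rH_{r-1})=\kappa(m+rH_r)$. ∎

### C.4. A Dense Zone Requires Many Sources

From now on, let $R_0$ consist of the arcs outside $R_{\rm cyc}$ that lie on a walk from $S$ to a free arm.

**Lemma C.4.** *At most $2\kappa\Lambda^2(|Y|+|S|)$ arcs of $R_0$ enter any zone.*

*Proof.* Let $y_0,\dots,y_{q-1}$ be the vertices of $Y\cup S$ that reach a free arm. Number them according to a topological order of the strongly connected components.

For an entering arc $u\to a$ in $R_0$, let $\alpha$ be the largest index such that $y_\alpha$ reaches $u$. Let $\beta$ be the smallest index such that $a$ reaches $y_\beta$. These exist by the definition of $R_0$ and (Z). Since the arc lies on no cycle, $\alpha<\beta$.

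Group the arcs by the smallest dyadic interval of integers containing $\alpha$ and $\beta$. Fix a group $F$ whose interval has length $2r$. All its values of $\alpha$ lie in the left half, and all its values of $\beta$ lie in the right half.

For $i$ in the left half, let $V_i$ contain the vertices on walks from $y_i$ to tails of arcs of $F$ with $\alpha=i$. Each nonempty $V_i$ consists of occupied arms and has a spanning out-tree rooted at $y_i$. These sets are disjoint. Otherwise, for some $i<i'$, the vertex $y_{i'}$ would reach a tail with $\alpha=i$.

No head of $F$ reaches any $V_i$. If it did, it would reach a tail with $\alpha=i$. By (Z), that walk would meet some $y_j$. Then $\beta\le j\le i$, where $\beta$ belongs to the head. This is impossible because $\beta$ lies in the right half.

For each $y_j$ in the right half, retain one free arm that it reaches. Delete all other free arms. Let $W$ be the set now reachable from the heads of $F$. It is closed under arcs, avoids the trees and contains at most $r$ free arms. Every head still reaches a free arm. Lemma C.3 gives $|F|\le2\kappa rH_r$.

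For each power of two $r<q$, there are at most $q/r$ nonempty groups. The total is therefore at most $2\kappa qH_q\lceil\log_2q\rceil$. Finally, $q\le\min\{n,|Y|+|S|\}$. ∎

### C.5. Proof for Lemma 4.1

For $t=d,2d,4d,\dots$, solve the program of Section C.1 and generate the zone of all short edges. Stop when $|Y|\le\eta|S|$. Lemmas C.1 and C.4 give
$$t|Y|\le2\kappa\Lambda^2(|Y|+|S|).$$
The stopping condition therefore holds whenever $t\ge4\kappa\Lambda^2/\eta$, so the final $t$ is at most $8\kappa\Lambda^2/\eta$. Return
$$R=R_{\rm cyc}\cup\{e\in R_0:x_e\ge1/t\}.$$
By Lemma C.2, $\rho_P(R)\le2\kappa+t$.

If a path from $S$ to a free arm is not contained in $R$, it contains a short edge. It therefore visits $Z$, and by (Z) it meets $Y$. ∎

### C.6. Proof for Theorem 4.2

There are at most $T$ nonempty calls to Estimate. All their estimates are accurate except with probability $2nTe^{-2\Lambda}\le1/T$. We show that, apart from a further event of probability $1/T$, every stage starts with
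$$\theta\le\gamma(b),\qquad\gamma^*\le\theta+8\epsilon.\tag{4}$$
This holds initially.

**Quality of the matchings.** Assume (4) and accuracy. Every unmarked edge of $b$, including every edge added by a repair, has mean at least $v-2\epsilon$. Every marked edge has mean in $[\theta,v)$.

The first call of a pass has $\xi>1/2$. At each later call, all edges of $P$ have mean at least $v-4\xi$. Thus a call with accuracy $\xi$ plays only matchings of gap at most $8\xi$. The same holds for the call in Step 1.

**Progress.** Suppose $\gamma^*\ge v$, and fix an optimal matching $A^*$. Consider an iteration starting with $k$ marked edges. The matching $A^*$ differs from $b$ by disjoint cycles and paths. Every marked arm lies on one of these, because $A^*$ contains no marked edge.

Edges of $A^*$ pass all accurate tests. By Lemma 4.1, all these cycles survive every pass.

Now take a path with $p\ge1$ marked arms, where $2^i\le p<2^{i+1}$. Call it *hit* if $S_i$ contains one of its first $\lceil p/2\rceil$ marked arms. This happens with probability at least $1-e^{-1/2}>1/3$. The suffix starting at such an arm contains at least $p/2$ marked arms and ends at a free arm.

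These suffixes are disjoint, and a pass has at most $\Lambda$ calls. By Lemma 4.1, pass $i$ loses at most $\eta\Lambda|S_i|$ of its suffixes. All surviving suffixes and cycles can be switched simultaneously. Hence the iteration removes at least
$$\Gamma=\#\{\text{marked arms on cycles}\}+\sum_{\text{hit paths}}\frac p2-\eta\Lambda\sum_{i=0}^{\Lambda-1}2^i|S_i|$$
marks.

Given the start of the iteration, $\Gamma$ depends only on the sets $S_i$. It satisfies $\Gamma\le k$ and
$$\mathbb E\Gamma\ge k/6-\eta\Lambda^2k=k/12.$$
Set the mark count to zero if an estimate is inaccurate or the horizon ends. Its expectation then shrinks by a factor of at most $11/12$ per iteration. After $24\Lambda$ iterations, it is nonzero with probability at most $Ne^{-2\Lambda}$. A union bound over the stages gives probability at most $1/T$.

Outside these events, a remaining mark implies $\gamma^*<\theta+4\epsilon$. If no mark remains, then $\gamma(b)\ge\theta+2\epsilon$. In both cases Step 3 preserves (4).

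**Regret.** Step 1 lasts at least $1/\epsilon^2$ rounds, so there are $O(\Lambda)$ stages and $O(\Lambda^3)$ passes. A call with accuracy $\xi$ lasts $O(\kappa\Lambda^5/\xi^2)$ rounds. It can contribute to $T_\delta$ only if $\xi>\delta/8$.

Summing the geometric series within each pass gives $\mathbb ET_\delta=O(\kappa\Lambda^8/\delta^2)$. The failure events add at most two. Apply (2).

Apart from sampling, the algorithm solves only reachability problems, weighted matching problems and linear programs over the matching polytope. This gives the running time. ∎

### C.7. Proof for Proposition 4.3

We already know $d\le\kappa$. If $P$ touches exactly $N$ arms, then $U(P)=b\cup R_{\rm cyc}$. Lemma C.2 gives $\sigma\le2\kappa+1\le3\kappa$.

Conversely, let $B$ be a blocker of $P$. A maximum matching of $P\setminus B$ misses exactly one player. Let $I$ be the players reachable from that player by alternating paths, and let $O$ be their neighbours in $P\setminus B$. Then $|O|=|I|-1$, and for each $i\in I$, the players $I\setminus\{i\}$ can be matched onto $O$.

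Let $M$ be the vacancy matroid of the other players on the other arms, using edges of $P\setminus B$. For every $e\in B$, some feasible matching meets $B$ only in $e$. Thus $e$ joins $I$ to a nonloop of $M$. Moreover, every nonempty subset of $B$ with distinct players and distinct, independent arms extends to a feasible matching.

Write $r(B')$ for the rank of the arms of $B'$, and set
$$t=\max\Big\{d,\ \max_{\emptyset\ne B'\subseteq B}|B'|/r(B')\Big\}.$$
By Edmonds' theorem, the constant vector $1/t$ on $B$ is a convex combination of such subsets and the empty set. Hence $\rho_P(B)\le t$.

Fix a nonempty $B'\subseteq B$. While its rank exceeds one, contract an arm from a parallel class receiving the fewest of its edges among those receiving any, and discard those edges. The ratio of size to rank never decreases. Next contract arms outside the surviving class until $M$ has rank one.

Delete all contracted arms, leaving exactly $N$ arms. Keep the surviving edges of $B'$, the edges between $I$ and $O$, and the remaining edges used to define $M$. The surviving edges form an exact blocker of this subnetwork. Therefore $\sigma\ge|B'|/r(B')$, and $t\le\max\{d,\sigma\}$. ∎

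## D. Proof for Section 5

### D.1. Proof for Theorem 5.1

Choose $P$ and $B$ attaining $\kappa$ with $|B|\ge2$. This is automatic if $\kappa>1$. If $\kappa=1$, choose a blocker of $E$ inside $E\setminus\bigcap_{A\in\mathcal F}A$. It exists by our standing assumption and cannot be a singleton.

By linear programming duality, there are weights $y\ge0$ on $B$ with $y(B)=\kappa$ and $y(A\cap B)\le1$ for all $A\in\mathcal F_P$. Let $e_0$ have the least weight, and put $B'=B\setminus\{e_0\}$. Then $y(B')\ge\kappa/2$.

Define an instance $\nu$ by
$$\mu_e=\begin{cases}0,&e\notin P,\\ 1/2,&e\in B',\\ 1/2+\Delta,&e=e_0,\\ 1,&e\in P\setminus B.\end{cases}$$
For each $e\in B$, some member of $\mathcal F_P$ meets $B$ only in $e$. Thus $\gamma^*=1/2+\Delta$, and the smallest positive gap is $\Delta$.

A member of $\mathcal F_P$ meeting $B'$ costs $\Delta$ and observes weight at most one. Every action outside $\mathcal F_P$ costs at least $1/2\ge\kappa\Delta$. Writing $n_e$ for the number of observations of $e$, we obtain
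$$R_\nu(T)\ge\Delta\sum_{e\in B'}y_e\,\mathbb E_\nu n_e.\tag{5}$$

For $e\in B'$, let $\nu_e$ raise its mean to $1/2+2\Delta$. Observing $e$ costs at least $\Delta$ under $\nu$, while not observing it costs at least $\Delta$ under $\nu_e$. Apply Bretagnolle–Huber to $\{n_e\ge T/2\}$:
$$R_\nu(T)+R_{\nu_e}(T)\ge\frac{T\Delta}{4}\exp\big(-2\Delta^2\mathbb E_\nu n_e\big).\tag{6}$$
Consistency gives $\liminf_T\mathbb E_\nu n_e/\ln T\ge1/(2\Delta^2)$. Together with (5), this proves the first claim.

For the second, take $\Delta=\frac14\sqrt{\kappa/T}\le1/(4\kappa)$. Let $\bar R$ be the policy's worst-case regret, and assume $\bar R\le\sqrt{\kappa T}$. By (5), some $e\in B'$ has $\mathbb E_\nu n_e\le2\bar R/(\kappa\Delta)$. Then (6) gives $2\bar R\ge\exp(-1)\sqrt{\kappa T}/16$, which proves the claim. ∎

### D.2. Proof for Theorem 5.2

Let $E=[m]\times[m]$. An assignment consists of one complete row and at most one element from each other row.

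A blocker of $P$ has one element in each complete row of $P$. It fits inside a single member of $\mathcal F_P$, so $\kappa=1$. Fixing a complete row and adding the available elements of each column in turn shows $\tau\le m$.

Set $\epsilon=\frac1{10}\sqrt{m/T}$. For $p\in[m]^m$, let $\nu_p$ give mean $1/2$ to the elements $(i,p_i)$ and mean $1/2+\epsilon$ to all others. Let $\nu_{p,i}$ raise $(i,p_i)$ to $1/2+\epsilon$. This instance does not depend on $p_i$.

Let $s_i$ count the rounds in which row $i$ is played completely. The regret on $\nu_{p,i}$ is $\epsilon\,\mathbb E(T-s_i)$. Put $k=\lceil8T/m\rceil$, and stop the history when $s_i$ reaches $k$ or the horizon ends. By then, row $i$ has supplied at most $mk+T$ observations.

Averaging over uniform $p_i$, the divergence from $\nu_{p,i}$ to $\nu_p$ of the stopped history is at most
$$\frac{\epsilon^2}{2}\Big(k+\frac Tm\Big)\le\frac1{20}.$$

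On any history, at most $m/8$ rows satisfy $s_i\ge k$. Pinsker's and Jensen's inequalities therefore give, for uniform $(p,i)$,
$$\mathbb E_{p,i}\,\mathbb P_{\nu_{p,i}}(s_i\ge k)\le\frac18+\frac1{\sqrt{40}}<0.3.$$
If $s_i<k$, then $s_i\le T/2$. Hence some instance has regret at least $0.35\epsilon T\ge\sqrt{mT}/30$. ∎
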